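\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\br}{\mathbb{R}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Sharp Complexity Bounds for Alternating Linearization\\ and the Cost of Its Skipping Step}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The alternating linearization method (ALM) of Scheinberg, Ma and Goldfarb minimizes the sum of two convex functions, one of which has an $L$-Lipschitz gradient. For step sizes $\mu\le 1/L$ its error is known to be at most $R^2/(2\mu(k+k_n))$, where $R$ is the initial distance to a solution and $k_n$ of the first $k$ iterations avoid a safeguard called the skipping step. We show that for every constant $\mu<2/L$ and every pattern of skips, the worst-case error lies between $R^2/(4\mu(k+k_n))$ and $R^2/(4\mu(k+k_n-c_0))$ once $k+k_n>c_0$. The offset $c_0$ depends only on $\mu L$ and equals $1$ when $\mu\le1/L$. For $\mu>2/L$ the method can cycle. We then consider sparse inverse covariance selection. For any given final step size, and almost every positive definite sample covariance whose estimated graph has no complete component, every run that converges without terminating skips at all but finitely many iterations. On such problems no constant step size gives a worst-case local complexity better than quadratic in the condition number of the solution, in fixed dimension, and large step sizes make the solution unstable. Without the safeguard, every step size converges and a suitable one gives linear dependence on the condition number.
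\end{abstract}

\section{Introduction}

The conditional independence graph of a Gaussian vector in $\br^n$ is the pattern of nonzeros in its inverse covariance matrix. Given a sample covariance $\hat\Sigma$ and a penalty $\rho>0$, a standard estimate of this matrix \cite{BEA,FHT} is the solution $X^*$ of the sparse inverse covariance selection (SICS) problem
\begin{equation}\label{sics}
\min_{X\in S^n_{++}}\ -\log\det X+\ip{\hat\Sigma}{X}+\rho\|X\|_1 .
\end{equation}
Here $S^n_{++}$ is the positive definite cone in the space $S^n$ of symmetric matrices, and $\|X\|_1=\sum_{i,j}|X_{ij}|$. Problem \eqref{sics} has the composite form
\begin{equation}\label{comp}
\min_x\ F(x)\equiv f(x)+g(x),
\end{equation}
with $f$ and $g$ convex and $f$ differentiable.

Scheinberg, Ma and Goldfarb \cite{SMG} proposed solving these problems by an alternating linearization method (ALM); see also \cite{GMS}. An iteration of ALM takes two proximal steps, the first with $g$ linearized and the second with $f$ linearized. Since $g$ is nonsmooth, the first step is tested, and it is \emph{skipped} if the test fails. If $\nabla f$ is $L$-Lipschitz and the step size satisfies $\mu\le1/L$, Theorem 2.1 of \cite{SMG} gives
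\begin{equation}\label{old}
F(y^k)-F(x^*)\le\frac{R^2}{2\mu(k+k_n)},\qquad R=\|y^0-x^*\|,
\end{equation}
where $k_n$ counts the iterations without a skip. The authors point out that on \eqref{sics} these step sizes are too small to be useful, and they use much larger ones. This leaves three ways in which \eqref{old} might be improved: a smaller constant, a larger $\mu$, or a guarantee that $k_n$ is large.

Much is known about the two methods between which ALM switches. If it always skips, ALM is the proximal gradient method, and \eqref{old} is the bound of Beck and Teboulle \cite{BT}. The sharp bound for that method with $\mu\le1/L$ is $R^2/(4\mu k)$; see Taylor et al.\ \cite{THG} for the performance estimation approach and Teboulle and Vaisbourd \cite{TV} for an elementary proof. Since $k_n\le k$, the bound \eqref{old} is never better than this, so it does not show that the extra step of ALM helps. Guillot et al.\ \cite{GISTA} analyzed the proximal gradient method on \eqref{sics} and obtained a linear rate governed by a squared condition number. If it never skips, ALM is Peaceman--Rachford splitting \cite{LM}, whose rates were studied by Davis and Yin \cite{DY} and by Giselsson and Boyd \cite{GB}. Liang et al.\ \cite{LFP1,LFP2} described the local behavior of forward--backward and Douglas--Rachford iterations near a nondegenerate solution. These analyses do not cover switching that depends on the iterates, and we know of no improvement of \eqref{old} that does.

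{\bf Our contribution.} We settle the first two questions for constant step sizes, and the third for generic SICS problems. For every $\mu<2/L$ we replace the denominator in \eqref{old} by $4\mu(k+k_n-c_0)$, with $c_0=1$ in the original range $\mu\le1/L$. For every pattern of skips we show that the denominator cannot exceed $4\mu(k+k_n)$, and for $\mu>2/L$ we give a cycle. So, as a function of $k+k_n$, the bound of \cite{SMG} can be improved asymptotically by any factor below four, and by no factor above four.

For SICS we show that $k_n$ is generically \emph{bounded} along every run that converges without terminating, provided the step size is eventually constant and no component of the graph of $X^*$ is complete. From some iteration on, ALM discards the result of every spectral step. Under the same condition on the graph, we prove for almost every $\hat\Sigma$ a lower bound on the worst-case local rate that holds for all constant step sizes. It shows that, in fixed dimension, the safeguard changes the dependence on the condition number of $X^*$ from linear to quadratic. It also makes $X^*$ unstable when $\mu>2/(\rho+\max_i\hat\Sigma_{ii})^2$.

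{\bf Organization of the paper.} Section 2 states the upper and lower bounds for problem \eqref{comp}. Section 3 treats SICS, and Section 4 compares our stability threshold with the step sizes used in \cite{SMG}. The proofs are in the Appendix.

\section{Worst-Case Complexity of ALM}

Let $f$ be convex on a Euclidean space, with an $L$-Lipschitz gradient. Let $g$ be closed, proper and convex, and let $x^*$ minimize $F$. Algorithm \ref{alm} is Algorithm 2 of \cite{SMG}, with $f$ cancelled from both sides of the test. The condition on $\lambda^0$ is implicit in the analysis there.

\begin{algorithm}[ht]
\caption{ALM with skipping step}\label{alm}
\begin{algorithmic}
\STATE {\bfseries Input:} $\mu>0$, and $y^0,\lambda^0$ with $-\lambda^0\in\partial g(y^0)$
\FOR{$k=0,1,\ldots$}
\STATE 1. $\tilde x:=\arg\min_x\ f(x)-\ip{\lambda^k}{x}+\frac1{2\mu}\|x-y^k\|^2$.
\STATE 2. If $g(\tilde x)-g(y^k)+\ip{\lambda^k}{\tilde x-y^k}\le\frac1{2\mu}\|\tilde x-y^k\|^2$, set $x^{k+1}:=\tilde x$ (\emph{accept}). Otherwise set $x^{k+1}:=y^k$ (\emph{skip}).
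\STATE 3. $y^{k+1}:=\arg\min_y\ g(y)+\ip{\nabla f(x^{k+1})}{y}+\frac1{2\mu}\|y-x^{k+1}\|^2$.
\STATE 4. $\lambda^{k+1}:=\nabla f(x^{k+1})-(x^{k+1}-y^{k+1})/\mu$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Steps 3 and 4 maintain $-\lambda^k\in\partial g(y^k)$. By iteration $j$ we mean the one that produces $y^j$, and $k_n$ is the number of iterations among $1,\ldots,k$ that accept.

\begin{theorem}\label{upper}
Let $0<\mu<2/L$, and put
\[
\omega=\frac1{2-\max\{1,\mu L\}},\qquad c_0=\omega+2\left\lceil(\omega-1)(2\omega-1)^2\right\rceil .
\]
Whenever $k+k_n>c_0$, Algorithm \ref{alm} satisfies
\begin{equation}\label{new}
F(y^k)-F(x^*)+\frac{\omega\mu}{2}\|\nabla f(y^k)-\lambda^k\|^2\le\frac{\|y^0-x^*\|^2}{4\mu(k+k_n-c_0)} .
\end{equation}
In particular, $c_0=1$ if $\mu\le1/L$.
\end{theorem}

The test in Step 2 certifies only half of the decrease that a proximal point step would give, so one cannot obtain \eqref{new} by applying the argument of \cite{TV} to each half of an iteration. We borrow from \cite{TV} the use of a squared subgradient norm in the potential, but treat the iteration as a whole. The left side of \eqref{new} turns out to decrease as the objective would under a proximal point step of size $2\mu$ if the iteration accepts, and of size $\mu$ if it skips.

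The next theorem shows that the constant, the dependence on $k_n$ and the limit $2/L$ are all sharp.

\begin{theorem}\label{lower}
Let $\mu,L>0$. There are problems \eqref{comp} on $\br^2$, with $\nabla f$ $L$-Lipschitz and $g$ a multiple of the $\ell_1$ norm, and inputs $(y^0,\lambda^0)$ with $y^0\ne x^*$, that have the following properties.
\begin{itemize}
\item[(i)] Given $k\ge1$, $\delta>0$ and any subset of $\{1,\ldots,k\}$, there is one on which exactly these iterations skip, among the first $k$, and
\[
F(y^k)-F(x^*)\ge(1-\delta)\frac{\|y^0-x^*\|^2}{4\mu(k+k_n)} .
\]
\item[(ii)] If $\mu>2/L$, there is one on which $y^k$ alternates forever between two points that are not optimal.
\end{itemize}
\end{theorem}

For $\mu\le1/L$ the two theorems determine, to within one step, how many proximal steps $k+k_n$ guarantee a given accuracy. One might expect the bound on $F(y^k)-F(x^*)$ to hold with $c_0=0$, as it does for the proximal gradient method. This is false. Take $\mu=1$, $f=0$,
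\[
g(u)=\max\{0,\ 3u_1+2u_2,\ 3u_1-u_2\},\qquad y^0=(12,0),\qquad\lambda^0=(-3,-2),
\]
and $x^*=0$. Then $\tilde x=(9,-2)$ is accepted, because $6\le13/2$. Step 3 gives $y^1=(6,-1)$, and $F(y^1)=19>18=\|y^0\|^2/8$.

\section{The Skipping Step in SICS}

Now let $f(X)=-\log\det X+\ip{\hat\Sigma}{X}$ and $g(X)=\rho\|X\|_1$. We write the iterates as $X^k,Y^k,\Lambda^k$, and $\|\cdot\|$ is the Frobenius norm on $S^n$. In this section ALM means Algorithm 3 of \cite{SMG}. This is Algorithm \ref{alm} with Step 1 restricted to $\mathcal C=\{X\succeq\frac\alpha2I\}$, where $\alpha>0$ satisfies $X^*\succeq\alpha I$, and with a step size that may decrease. The continuation rule of \cite{SMG} reaches its final step size after finitely many iterations, and we call that value $\mu$.

The \emph{graph of $X^*$} has an edge $ij$ when $i\ne j$ and $X^*_{ij}\ne0$. A connected component is \emph{complete} if any two of its vertices are adjacent; an isolated vertex counts as complete. Put
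\[
W=(X^*)^{-1},\qquad \Lambda^*=\nabla f(X^*)=\hat\Sigma-W,\qquad
\V=\{Z\in S^n: Z_{ij}=0\text{ whenever }X^*_{ij}=0\}.
\]
Let $P$ and $P^\perp$ be the orthogonal projections onto $\V$ and $\V^\perp$. The Hessian of $f$ at $X^*$ is the operator $HZ=WZW$ on $S^n$. Let $H_\V$ be the restriction of $PH$ to $\V$, and let $\xi_1,\ldots,\xi_m>0$ be its distinct eigenvalues. We use three conditions.
\begin{itemize}
\item[(G1)] $|\Lambda^*_{ij}|<\rho$ whenever $X^*_{ij}=0$.
\item[(G2)] No eigenvector of $H$ lies in $\V$.
\item[(G3)] The numbers $|1-\mu\xi_i|$ are nonzero and distinct, and for all integers $0=k_0<k_1<\cdots<k_{m-1}$ the $m\times m$ matrix $\big[(1-\mu\xi_i)^{k_l}(1+\mu\xi_i)^{-l}\big]_{l,i}$ is nonsingular.
\end{itemize}
Condition (G1) is strict complementarity. Condition (G2) is the observability test of Hautus \cite{Hautus}, applied to the entries outside the support. Condition (G3) excludes resonances, and it is the only one that involves $\mu$.

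\begin{proposition}\label{generic}
Fix $n$ and $\rho>0$. Conditions (G1) and (G2) hold for Lebesgue almost every $\hat\Sigma\in S^n_{++}$ for which the graph of $X^*$ has no complete component. For each fixed $\mu>0$, so does (G3).
\end{proposition}

In particular, the exceptional sets have probability zero when $\hat\Sigma$ is formed from more than $n$ independent samples of a nondegenerate Gaussian.

\begin{theorem}\label{skip}
Assume (G1)--(G3). Consider any run of ALM whose step size eventually equals $\mu$ and for which $X^k\to X^*$. Then either $X^k=Y^k=X^*$ for all large $k$, or all but finitely many iterations skip. If $\mu>2\lambda_{\max}(X^*)^2$, only the first alternative is possible.
\end{theorem}

The reason is a mismatch of orders in Step 2. The entries of $\tilde X$ outside the support enter the left side of the test linearly, while the right side is quadratic. Near $X^*$, a step is therefore accepted only if these entries vanish to first order. This can happen at individual iterations, and the work in the proof is to show that it cannot recur indefinitely.

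Some condition on the graph is needed. Suppose a component is complete, $\Lambda^0=\Lambda^*$, and $Y^0$ differs slightly from $X^*$ in that diagonal block only. Then the iterates change only in that block, $g$ is linear along the run, and ALM never skips.

We next measure the cost of skipping. Let
\[
\kappa=\frac{\lambda_{\max}(X^*)}{\lambda_{\min}(X^*)},\qquad
\bar\kappa=\frac{\|X^*\|\,\|W\|}{n},\qquad\text{so that}\quad \max\{1,\kappa/n\}\le\bar\kappa\le\kappa .
\]
The following theorem does not need (G3), so it applies to all step sizes on the same problem.

\begin{theorem}\label{rate}
Assume (G1) and (G2). Let ALM use any constant step size $\mu>0$, and put $r=\max_i|1-\mu\xi_i|$. There is a $c>0$ with the following property. For every $0<\epsilon\le c$ there is an input $(Y^0,\Lambda^0)$ within $O(\epsilon)$ of $(X^*,\Lambda^*)$ such that the first $k$ iterations all skip and
\begin{equation}\label{local}
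\tfrac12\epsilon r^k\le\|Y^k-X^*\|\le\tfrac32\epsilon r^k,
\end{equation}
for every $k$ with $\epsilon(1+r+\cdots+r^k)\le c$. Moreover,
\begin{equation}\label{rbounds}
r\ge\frac{\bar\kappa^2-1}{\bar\kappa^2+1}\quad\text{for all }\mu,
\qquad\text{and}\qquad
r>1\quad\text{if }\ \mu>\frac{2}{(\rho+\max_i\hat\Sigma_{ii})^2}.
\end{equation}
\end{theorem}

If $r<1$ and $\epsilon$ is small, \eqref{local} holds for all $k$. If $r>1$, the error grows to a size independent of $\epsilon$, so $X^*$ is unstable. For comparison we record what happens without the safeguard. This is the usual contraction estimate for Peaceman--Rachford splitting \cite{LM,GB}, adapted to \eqref{sics}, and we do not claim it as new.

\begin{proposition}\label{pr}
Apply Algorithm \ref{alm} to \eqref{sics}, accepting every step. For every $\mu>0$ and every input, $X^k$ and $Y^k$ converge to $X^*$. If $\mu=\lambda_{\min}(X^*)\lambda_{\max}(X^*)$, then $\limsup_k\|Y^k-X^*\|^{1/k}\le(\kappa-1)/(\kappa+1)$.
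\end{proposition}

Thus, asymptotically, a digit of accuracy costs $O(\kappa)$ iterations without the skipping step. With it, under (G1) and (G2), a digit costs $\Omega(\bar\kappa^2)$ iterations from suitable starting points when $\bar\kappa$ is large, whichever constant step size is used. The two condition numbers have the same order in fixed dimension. They also have the same order, uniformly in $n$, when a fixed fraction of the eigenvalues of $X^*$ lies within a fixed factor of each end of the spectrum.

\section{Step Sizes Used in Practice}

The threshold in \eqref{rbounds} can be read off from the data. For a correlation matrix it is less than $2$, whereas the rule of \cite{SMG} starts from $\mu_0=100/\rho$ when $\rho<0.5$.

Consider also the synthetic problem with $n=500$ in Table 3 of \cite{SMG}. Its solution for $\rho=100$ has 700 nonzeros, so it is not diagonal. Hence some off-diagonal entry of $\hat\Sigma$ exceeds $100$ in absolute value, and so does some diagonal entry. The threshold is then below $2\cdot10^{-4}$. For $\rho=0.1$, the smallest step size allowed by the continuation rule is $1000/3^8\approx0.15$. If (G1) and (G2) hold for that problem, its solution is unstable for ALM at every step size in the schedule.

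We have not run the authors' code, and this observation casts no doubt on the solutions they report. Theorems \ref{skip} and \ref{rate} are local, and the constant $c$ may be small, so a run that stops at moderate accuracy need not show the instability. The observation does mean that convergence at such step sizes cannot be proved in general for the algorithm as stated. Proposition \ref{pr} proves it once the test is removed.

\section{Appendix}

\subsection{Proofs for Section 2}

Multiplying $f$, $g$ and $\lambda^0$ by $\mu$ and using step size $1$ leaves $x^k$ and $y^k$ unchanged. We therefore take $\mu=1$ in this subsection. Let $h_j=2$ if iteration $j$ accepts and $h_j=1$ if it skips, and define
\[
T_j=h_1+\cdots+h_j,\qquad v_j=\frac{y^{j-1}-y^j}{h_j},\qquad R_j=\|y^j-x^*\|,
\]
\[
s_j=\nabla f(y^j)-\lambda^j,\qquad \phi_j=F(y^j)-F(x^*)+\frac\omega2\|s_j\|^2 .
\]
Then $T_0=0$, $T_k=k+k_n$, and
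\begin{equation}\label{dist}
R_{j-1}^2-R_j^2=2h_j\ip{v_j}{y^j-x^*}+h_j^2\|v_j\|^2 .
\end{equation}

\begin{lemma}\label{onestep}
If $L<2$, then for every $j\ge1$,
\begin{align}
\phi_j&\le\phi_{j-1}-h_j\|v_j\|^2,\label{A}\\
\phi_j&\le\ip{v_j}{y^j-x^*}+\tfrac12\omega h_j\|v_j\|^2,\label{B}\\
2h_j\phi_j&\le(2\omega-1)^2(R_{j-1}^2-R_j^2).\label{C}
\end{align}
\end{lemma}

\begin{proof}
Write $y=y^{j-1}$, $x=x^j$, $y^+=y^j$, $h=h_j$ and $v=v_j$. Put
\[
a=\nabla f(x),\quad b=-\lambda^{j-1}\in\partial g(y),\quad b^+=-\lambda^j\in\partial g(y^+),\quad p=a+b,\quad q=a+b^+ .
\]
Step 4 gives $q=x-y^+$. If the iteration skips, then $p=s_{j-1}$ and $v=q$. If it accepts, then $p=y-x$ by Step 1, and $v=(p+q)/2$.

We first show that
\begin{equation}\label{mono}
\|q\|\le\|p\|\le\|s_{j-1}\| .
\end{equation}
Monotonicity of $\partial g$ gives $\ip{p-q}{v}\ge0$, which implies the first inequality in both cases. For an accepting iteration, monotonicity of $\nabla f$ gives $\ip{s_{j-1}-p}{p}\ge0$, which implies the second.

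Let $\theta=\max\{1,L\}$, so that $\omega=1/(2-\theta)$, and let $e=a-\nabla f(y^+)=q-s_j$. A convex function with a $\theta$-Lipschitz gradient satisfies \cite[Theorem 2.1.5]{Nes}
\[
f(u)\ge f(u')+\ip{\nabla f(u')}{u-u'}+\frac1{2\theta}\|\nabla f(u)-\nabla f(u')\|^2
\]
for all $u,u'$. Adding this to the same inequality with $u,u'$ exchanged gives cocoercivity, and in particular $\|e\|^2\le\theta\ip eq$. Therefore
\begin{align*}
f(y^+)-f(x)-\ip{a}{y^+-x}&\le\ip eq-\frac{\|e\|^2}{2\theta}\\
&=\frac\omega2\big(2\ip eq-\|e\|^2\big)-(\omega-1)\Big(\ip eq-\frac{\|e\|^2}\theta\Big)
\le\frac\omega2\big(\|q\|^2-\|s_j\|^2\big).
\end{align*}
Combining this with the subgradient inequalities for $f$ at $x$ and for $g$ at $y^+$, we obtain, for all $u$,
\begin{equation}\label{ystep}
\phi_j\le F(u)-F(x^*)+\ip{q}{y^+-u}+\frac\omega2\|q\|^2 .
\end{equation}

The quantity $h\ip qv$ equals $h\|v\|^2$ if the iteration skips, and $h\|v\|^2-\frac12(\|p\|^2-\|q\|^2)$ if it accepts. So \eqref{ystep} with $u=y$, together with \eqref{mono} and $\omega\ge1$, gives
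\[
\phi_j\le F(y)-F(x^*)-h\|v\|^2+\frac\omega2\big(\|s_{j-1}\|^2-\|q\|^2\big)+\frac\omega2\|q\|^2 .
\]
This is \eqref{A}.

Next we claim that
\begin{equation}\label{mid}
\phi_j\le\ip{v}{y^+-x^*}+\frac h2\|v\|^2+\frac{\omega-1}2\|q\|^2
\qquad\text{and}\qquad \|q\|^2\le h\|v\|^2 .
\end{equation}
For a skipping iteration this follows from $v=q$ and \eqref{ystep} with $u=x^*$. For an accepting iteration the test reads
\begin{equation}\label{test}
g(x)\le g(y)-\ip bp+\tfrac12\|p\|^2 .
\end{equation}
With the subgradient inequalities for $f$ at $x$ and for $g$ at $y$, it yields
\begin{equation}\label{xstep}
F(x)-F(x^*)\le\ip{p}{x-x^*}+\tfrac12\|p\|^2=\tfrac12\big(\|y-x^*\|^2-\|x-x^*\|^2\big).
\end{equation}
Inserting this in \eqref{ystep} with $u=x$ gives
\[
\phi_j\le\ip p{y^+-x^*}+\ip pq+\tfrac12\|p\|^2+\Big(\frac\omega2-1\Big)\|q\|^2 .
\]
The average of this inequality and \eqref{ystep} with $u=x^*$ is
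\[
\phi_j\le\ip v{y^+-x^*}+\|v\|^2+\Big(\frac\omega2-\frac34\Big)\|q\|^2,
\]
which implies the first part of \eqref{mid}. For the second part, note that
\[
g(x)\ge g(y^+)+\ip{b^+}q\ge g(y)-\ip b{p+q}+\ip{b^+}q .
\]
Comparison with \eqref{test} gives $\ip{q-p}{q}\le\frac12\|p\|^2$, that is, $3\|q\|^2\le4\|v\|^2$. This proves \eqref{mid}, and \eqref{B} follows from it.

Finally, let $a^*=\nabla f(x^*)$, so that $-a^*\in\partial g(x^*)$. Monotonicity of $\partial g$ and cocoercivity give
\[
\ip q{y^+-x^*}\ge\ip{a-a^*}{x-x^*-q}\ge\frac{\|a-a^*\|^2}\theta-\ip{a-a^*}q\ge-\frac\theta4\|q\|^2 .
\]
We have $\|x-x^*\|\le R_{j-1}$, trivially after a skip and by \eqref{xstep} otherwise. Hence
\[
R_{j-1}^2-R_j^2\ge2\ip q{y^+-x^*}+\|q\|^2\ge\frac{\|q\|^2}{2\omega}.
\]
By \eqref{dist} and \eqref{mid},
\[
2h\phi_j\le R_{j-1}^2-R_j^2+h(\omega-1)\|q\|^2\le\big(1+4\omega(\omega-1)\big)(R_{j-1}^2-R_j^2),
\]
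which is \eqref{C}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
Define $D_j\ge R_j$ by $D_j^2=R_j^2+2(\omega-1)\phi_j$. From \eqref{dist}, \eqref{B}, \eqref{A} and $h_j\le2$,
\begin{equation}\label{D}
2h_j\phi_j\le R_{j-1}^2-R_j^2+(\omega-1)h_j^2\|v_j\|^2\le D_{j-1}^2-D_j^2 .
\end{equation}
Let $J=\lceil(\omega-1)(2\omega-1)^2\rceil$. Since $\phi_j$ is nonincreasing, summing \eqref{C} over $j\le J$ gives $2J\phi_J\le(2\omega-1)^2(R_0^2-R_J^2)$. Thus $D_J\le R_0$. (When $L\le1$, simply $J=0$ and $D_j=R_j$.)

The assumption $T_k>c_0=\omega+2J$ implies $k>J$. Choose $i$ with $J<i\le k$ for which $\nu=\|v_i\|$ is smallest. If $\nu=0$, then $\phi_k\le\phi_i\le0$ by \eqref{B}, and we are done. Let $\nu>0$. By \eqref{A},
\begin{equation}\label{philow}
\phi_j\ge\phi_k+(T_k-T_j)\nu^2\qquad(J\le j\le k).
\end{equation}
Put $w_j=\phi_k/\nu+(T_k-T_j-\omega)\nu$. We prove by downward induction that $D_j\ge w_j$ for $J\le j\le i-1$.

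Since $y^i=y^{i-1}-h_iv_i$, inequality \eqref{B} gives $\phi_i\le\nu R_{i-1}-h_i\nu^2+\omega\nu^2$. With \eqref{philow} this yields $D_{i-1}\ge R_{i-1}\ge w_{i-1}$. Now let $J<j<i$ and suppose $D_j\ge w_j$. Note that $w_{j-1}=w_j+h_j\nu$. If $w_j\ge0$, then $h_j/2\le\omega$, \eqref{philow} and \eqref{D} give
\[
w_{j-1}^2=w_j^2+2h_j\big(\nu w_j+\tfrac12h_j\nu^2\big)\le D_j^2+2h_j\phi_j\le D_{j-1}^2 .
\]
If $w_j<0$, we use $\phi_j\ge\nu^2$, which follows from \eqref{philow} because $j<k$. Then $w_{j-1}<h_j\nu\le\sqrt{2h_j\phi_j}\le D_{j-1}$. This completes the induction.

As $T_J\le2J$, we conclude that
\[
R_0\ge D_J\ge w_J\ge\frac{\phi_k}\nu+(T_k-c_0)\nu\ge2\sqrt{(T_k-c_0)\phi_k},
\]
which is \eqref{new}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
In both parts $g(u)=\rho(|u_1|+|u_2|)$. The left side of the test is then a sum of two nonnegative terms, one for each coordinate. The trial point is the unique solution of $\tilde x=y+\lambda-\nabla f(\tilde x)$.

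(i) Define $h_j$ and $T_j$ from the prescribed pattern, and put $T=T_k$ and $I=\{T_{j-1}:1\le j\le k,\ h_j=1\}$. Take $0<\eta\le\min\{1/k,L/2\}$ and $\rho=3/\eta$. Set
\[
a_i=\eta\,\big|\{l\in I:l>i\}\big|\quad(-1\le i\le T),\qquad t_T=T,\qquad t_i=t_{i+1}+1+a_i\quad(0\le i<T).
\]
Then $0\le a_i\le1$ and $a_T=0$. Let $\psi(0)=0$, and let $\psi'$ be the piecewise linear interpolant of the points $(t_i,a_i)$, $0\le i\le T$, extended by constants. The slopes of $\psi'$ lie in $[0,\eta]$, and $\psi=0$ on $(-\infty,T]$. Hence
\[
f(u)=(1-\rho)u_1+\psi(u_1+u_2)
\]
is convex with a $2\eta$-Lipschitz gradient, and $x^*=0$ minimizes $F$, with $F(x^*)=0$.

Call the pair $y=(t_i,0)$, $\lambda=(-\rho,a_{i-1})$ \emph{state $i$}, and start in state $0$. A direct calculation shows that Steps 3 and 4, applied to $x=(t_i,0)$ with $i<T$, produce state $i+1$. Suppose iteration $j$ starts in state $i=T_{j-1}$. Its trial point is
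\[
\tilde x=(t_i-1-\tilde a,\ a_{i-1}-\tilde a),\qquad\tilde a=\psi'(\tilde x_1+\tilde x_2)\in[0,1].
\]
If $h_j=2$, then neither $i$ nor $i+1$ is in $I$, so $a_{i-1}=a_i=a_{i+1}$. The solution is $\tilde x=(t_{i+1},0)$. The left side of the test is zero, so the iteration accepts and ends in state $i+2$.

If $h_j=1$, then $a_{i-1}=a_i+\eta$. Since $\tilde x_1+\tilde x_2\le t_i$, we have $\tilde a\le a_i$ and hence $\tilde x_2\ge\eta$. The left side of the test is at least $\rho\eta=3$, and the right side is at most $(2^2+1^2)/2$. So the iteration skips and ends in state $i+1$.

By induction the run follows the pattern and $y^k=(T,0)$. Thus $F(y^k)=T$, while $\|y^0\|=t_0\le T(2+\eta k)$. The claim follows by taking $\eta$ small.

(ii) Here $L>2$. Choose $\eta>0$ with $2(1+\eta^2)\le L$, and let $f(u)=(u_1+\eta u_2-2)^2-\rho u_1$ with $\rho>2\eta$. The minimum of $F$ is $0$. For $\sigma=\pm1$ consider the state $y=(2+\sigma,0)$, $\lambda=(-\rho,-2\eta\sigma)$, at which $F(y)=1$. Its trial point is
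\[
\tilde x=\big(2+\sigma-2w,\ -2\eta(\sigma+w)\big),\qquad w=\sigma\,\frac{1-2\eta^2}{3+2\eta^2}.
\]
This point does not depend on $\rho$, and $\tilde x_2\ne0$. The left side of the test is at least $(\rho-2\eta)|\tilde x_2|$, so for large $\rho$ the iteration skips for both signs. Steps 3 and 4 then produce the state with $\sigma$ replaced by $-\sigma$.
\end{proof}

\subsection{Proofs for Section 3}

Define the following operators on $\V$; the last one takes values in $\V^\perp$:
\[
A=I-\mu H_\V,\qquad B=(I+\mu H_\V)^{-1},\qquad N=P^\perp HH_\V B .
\]
If $z\ne0$ and $H_\V z=\xi z$, then $Nz=\frac{\xi}{1+\mu\xi}P^\perp Hz$. If this vanished, we would have $Hz=\xi z$. So (G2) implies
\begin{equation}\label{obs}
Nz\ne0\quad\text{for every eigenvector $z$ of $H_\V$}.
\end{equation}
Write $Z_k=X^k-X^*$ and $z_k=PZ_k$.

\begin{lemma}\label{lin}
Assume (G1) and fix $\mu$. There are $\delta,C_1,C_2>0$ with the following property. Suppose $\|Z_k\|\le\delta$, the pair $(Y^k,\Lambda^k)$ is obtained from $X^k$ by Steps 3 and 4 with step size $\mu$, and iteration $k+1$ also uses $\mu$. Then $\|P^\perp Z_{k+1}\|\le C_1\|Z_{k+1}\|^2$. If in addition $\|P^\perp Z_k\|\le C_1\|Z_k\|^2$, then $\|Z_k\|\le2\|z_k\|$, and:
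\begin{itemize}
\item[(a)] if iteration $k+1$ skips, then $z_{k+1}=Z_{k+1}=Y^k-X^*$ and $\|z_{k+1}-Az_k\|\le C_2\|z_k\|^2$;
\item[(b)] if it accepts, then $\|z_{k+1}-BAz_k\|\le C_2\|z_k\|^2$ and $\|Nz_k\|\le C_2\|z_k\|^2$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\Gamma(Z)=\nabla f(X^*+Z)-\Lambda^*=HZ+O(\|Z\|^2)$. Step 3 soft-thresholds $X^k-\mu\nabla f(X^k)$ at level $\mu\rho$. The entries of $X^*-\mu\Lambda^*$ exceed $\mu\rho$ in absolute value on the support of $X^*$. By (G1) they are smaller than $\mu\rho$ in absolute value elsewhere. So for small $\delta$ the thresholding acts as a fixed affine map, and
\begin{equation}\label{affine}
Y^k-X^*=P\big(Z_k-\mu\Gamma(Z_k)\big),\qquad \mu(\Lambda^k-\Lambda^*)=-P^\perp\big(Z_k-\mu\Gamma(Z_k)\big).
\end{equation}

The trial point $\tilde X=X^*+\tilde Z$ is the image of $Y^k+\mu\Lambda^k$ under a proximal map that sends $X^*+\mu\Lambda^*$ to $X^*$. Proximal maps are nonexpansive, so $\tilde Z=O(\|Z_k\|)$. In particular $\tilde X$ is interior to $\mathcal C$, and
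\begin{equation}\label{trial}
\tilde Z+\mu\Gamma(\tilde Z)=(Y^k-X^*)+\mu(\Lambda^k-\Lambda^*).
\end{equation}
By \eqref{affine}, the two terms on the right lie in $\V$ and $\V^\perp$ respectively. Projecting \eqref{trial} onto $\V$ gives $\tilde X-Y^k=P^\perp\tilde Z-\mu P\Gamma(\tilde Z)=O(\|\tilde Z\|)$.

The left side of the test is a sum of nonnegative terms, one for each entry. The term for an entry outside the support is $\rho|\tilde X_{ij}|+\Lambda^k_{ij}\tilde X_{ij}$. By (G1), for small $\delta$ it is at least $\gamma|\tilde X_{ij}|$, with a fixed $\gamma>0$. So acceptance implies $\|P^\perp\tilde Z\|\le C_1\|\tilde Z\|^2$ for a constant $C_1$. A skip gives $Z_{k+1}=Y^k-X^*\in\V$. This proves the first assertion.

Now reduce $\delta$ so that $C_1\delta\le1/2$, and suppose $\|P^\perp Z_k\|\le C_1\|Z_k\|^2$. Then $\|Z_k\|\le2\|z_k\|$ and $Z_k=z_k+O(\|z_k\|^2)$. Equation \eqref{affine} becomes
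\[
Y^k-X^*=Az_k+O(\|z_k\|^2),\qquad\Lambda^k-\Lambda^*=P^\perp Hz_k+O(\|z_k\|^2),
\]
which proves (a). If the iteration accepts, then $\tilde Z=z_{k+1}+O(\|z_k\|^2)$, and \eqref{trial} becomes
\[
(I+\mu H)z_{k+1}=Az_k+\mu P^\perp Hz_k+O(\|z_k\|^2).
\]
The component in $\V$ gives $z_{k+1}=BAz_k+O(\|z_k\|^2)$. The component in $\V^\perp$ gives $P^\perp H(z_{k+1}-z_k)=O(\|z_k\|^2)$. Since $BA-I=-2\mu H_\V B$, part (b) follows.
\end{proof}

\begin{proof}[Proof of Proposition \ref{generic}]
Fix one of the finitely many sign patterns $\Theta$ of $X^*$ whose graph has no complete component, and let $\V$ be the corresponding subspace. By optimality,
\[
\hat\Sigma=(X^*)^{-1}-\rho\Theta+P^\perp\Lambda^* .
\]
The right side is a smooth function of $(X^*,P^\perp\Lambda^*)$ on an open subset of $\V\times\V^\perp$. This space has the same dimension as $S^n$, so the function maps null sets to null sets. Condition (G1) fails only on finitely many hyperplanes in $\V\times\V^\perp$. It remains to show that (G2) and (G3), which depend only on $X=X^*$, fail on a null subset of $\V\cap S^n_{++}$.

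\emph{Condition (G2).} The eigenvectors of $H$ are those of $Z\mapsto XZX$. Matrices in $\V$ are block diagonal with one block per component, and a nonzero block of an eigenvector is an eigenvector for that block. So we may assume that the graph is connected and not complete. Label the vertices so that $1$ and $2$ are not adjacent and both are adjacent to $3$.

Let $\pi(X)$ be the determinant, in fixed bases, of the linear map
\[
S^n\to\br^{n(n+1)/2},\qquad Z\mapsto\big((X^lZX^l)_{12}\big)_{0\le l<n(n+1)/2}.
\]
An eigenvector in $\V$ lies in the kernel of this map. It is therefore enough to show that the polynomial $\pi$ is not identically zero on $\V$. Let $X$ have eigenvalues $x_i$ and orthogonal eigenvectors $u_i$. In the basis $u_iu_j^\top+u_ju_i^\top$, $i\le j$, the map is a Vandermonde matrix times a diagonal matrix. Hence $\pi(X)\ne0$ provided that the products $x_ix_j$, $i\le j$, are distinct and
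\begin{equation}\label{nonzero}
u_i(1)u_j(2)+u_j(1)u_i(2)\ne0\qquad(i\le j).
\end{equation}

Take a spanning tree that contains the edges $13$ and $23$, with adjacency matrix $E$. Let $d_i$ be the $i$-th prime, and let $X=\mathrm{Diag}(d)+tE\in\V$ with $t>0$ small. The products $x_ix_j$ are close to $d_id_j$ and so are distinct. Normalize $u_i(i)=1$; then $u_i$ is analytic in $t$. Comparing powers of $t$ in $(x_i-d_l)u_i(l)=t\sum_{w}E_{lw}u_i(w)$ gives
\[
u_i(l)=t^{\mathrm{dist}(i,l)}\Big(\prod_w\frac1{d_i-d_w}+O(t)\Big),
\]
where $w$ runs over the vertices other than $i$ on the tree path from $i$ to $l$.

Deleting the edges $13$ and $23$ splits the tree into three parts. According as $i$ lies in the part containing $1$, $3$ or $2$, the ratio $u_i(1)/u_i(2)$ has leading term
\[
t^{-2}(d_i-3)(d_i-5),\qquad\frac{d_i-3}{d_i-2},\qquad\text{or}\qquad\frac{t^2}{(d_i-2)(d_i-5)} .
\]
In the first two parts all coefficients are positive. In the third, the coefficient is $-1/2$ for $i=2$ and lies in $(0,1/10]$ otherwise. So for small $t$ the ratios are nonzero and no two of them sum to zero. This is \eqref{nonzero}.

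\emph{Condition (G3).} The set where (G3) fails is a countable union of semialgebraic sets, so it is measurable. By integration in polar coordinates, it suffices to show that it meets each ray $\{\tau X:\tau>0\}$ in a countable set. Along the ray, $\mu\xi_i$ is replaced by $s\xi_i$ with $s=\mu/\tau^2$. The first part of (G3) excludes finitely many $s$.

For the second part, fix $k_0<\cdots<k_{m-1}$ and put $\psi_l(t)=(1-t)^{k_l}(1+t)^{-l}$. These rational functions vanish to different orders at $t=1$, so they are linearly independent. Gaussian elimination on their Taylor series at $0$ gives a basis of their span of the form $t^{o_l}(1+O(t))$, with distinct integers $o_l\ge0$. Hence, for a constant $c'\ne0$,
\[
\det[\psi_l(s\xi_i)]=c's^{\sum_lo_l}\big(\det[\xi_i^{o_l}]+O(s)\big)\qquad(s\to0).
\]
By Descartes' rule of signs, a nonzero polynomial with at most $m$ terms has fewer than $m$ positive roots, so $\det[\xi_i^{o_l}]\ne0$. The left side is thus a nonzero rational function of $s$ and has finitely many zeros. There are countably many choices of the $k_l$, which completes the proof.
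\end{proof}

\begin{proof}[Proof of Theorem \ref{skip}]
Since $Z_k\to0$, all conclusions of Lemma \ref{lin} hold for large $k$. If $z_k=0$ for some such $k$, then $X^k=X^*$, and the run stays at $(X^*,\Lambda^*)$. So assume $z_k\ne0$ for all large $k$. Call $k$ an \emph{accepting index} if iteration $k+1$ accepts. The operators $A$ and $B$ commute, and they are invertible by (G3). For each fixed $M$, Lemma \ref{lin} gives
\begin{equation}\label{window}
z_{k+M}=A^MB^lz_k+o(\|z_k\|)\qquad(k\to\infty),
\end{equation}
where $l$ is the number of accepting indices in $[k,k+M)$.

We first show that for each $M$ this number is less than $m$ for all large $k$. Otherwise there are fixed integers $0=k_0<\cdots<k_{m-1}<M$ such that, for infinitely many $k$, the numbers $k+k_l$ are $m$ successive accepting indices. Pass to a subsequence of these $k$ on which $z_k/\|z_k\|$ tends to a unit vector $z$. By \eqref{window} and Lemma \ref{lin}(b), $NA^{k_l}B^lz=0$ for $0\le l<m$. If $z^{(i)}$ is the component of $z$ in the eigenspace of $\xi_i$, this says that
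\[
\sum_{i=1}^m(1-\mu\xi_i)^{k_l}(1+\mu\xi_i)^{-l}Nz^{(i)}=0\qquad(0\le l<m).
\]
Condition (G3) gives $Nz^{(i)}=0$ for all $i$. Then $z=0$ by \eqref{obs}, a contradiction.

Next we show that every limit point of $z_k/\|z_k\|$ is an eigenvector of $H_\V$. The argument is of the Poincar\'e--Perron type; see \cite{Pituk}. Number the eigenvalues so that $a_i=|1-\mu\xi_i|$ is strictly increasing, and fix $M$ with
\[
(a_{i+1}/a_i)^M\ge2\,(1+\mu\max_j\xi_j)^m\qquad(1\le i<m).
\]
Fix $i<m$, and let $\vartheta_k\in[0,\pi/2]$ be the angle between $z_k$ and the sum of the first $i$ eigenspaces. For $l<m$, the operator $A^MB^l$ multiplies the tangent of this angle by at least $2$. These finitely many operators are invertible, so \eqref{window} gives
\[
\vartheta_{k+M}\ge\Psi(\vartheta_k)-o(1),\qquad\text{where }\Psi(\vartheta)=\arctan(2\tan\vartheta),\quad\Psi(\pi/2)=\pi/2 .
\]
The function $\Psi$ is continuous and increasing, and $\Psi(\vartheta)>\vartheta$ on $(0,\pi/2)$.

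Restrict $k$ to a residue class modulo $M$, and suppose that $\vartheta_k$ does not tend to $0$. Then $\vartheta_k\ge\vartheta'$ infinitely often for some $\vartheta'\in(0,\pi/2)$. Since $\Psi(\vartheta')>\vartheta'$, this holds for all large $k$. The lower limit $\vartheta$ of the sequence is then positive and satisfies $\vartheta\ge\Psi(\vartheta)$, so $\vartheta=\pi/2$. Thus on each residue class the angle tends to $0$ or to $\pi/2$. As this holds for every $i<m$, no limit point of $z_k/\|z_k\|$ has nonzero components in two different eigenspaces.

If there were infinitely many accepting indices, Lemma \ref{lin}(b) would give a limit point $z$ with $Nz=0$, contrary to \eqref{obs}. Hence all but finitely many iterations skip.

Finally, $\xi_i\ge\lambda_{\max}(X^*)^{-2}$ for all $i$. If $\mu>2\lambda_{\max}(X^*)^2$, then $a_1>1$. Lemma \ref{lin}(a) now shows that $\|z_k\|$ is eventually increasing, which contradicts $z_k\to0$.
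\end{proof}

\begin{proof}[Proof of Theorem \ref{rate}]
The matrices $X^*$, $I$ and $e_ie_i^\top$ lie in $\V$. Their Rayleigh quotients for $H_\V$ give
\[
\xi_{\min}\le\frac n{\|X^*\|^2},\qquad\xi_{\max}\ge\frac{\|W\|^2}n,\qquad\xi_{\max}\ge W_{ii}^2=(\hat\Sigma_{ii}+\rho)^2 .
\]
The last equality is the optimality condition for $X^*_{ii}>0$. For every $\mu$ we have $r\ge(\xi_{\max}-\xi_{\min})/(\xi_{\max}+\xi_{\min})$ and $r\ge\mu\xi_{\max}-1$. This proves \eqref{rbounds}. By (G2), $X^*$ is not a multiple of $I$, so $\bar\kappa>1$ and $r>0$.

Let $u$ be a unit eigenvector of $H_\V$ with $Au=\pm ru$. By \eqref{obs} we can choose $\tau\in(0,1/2]$ with $\tau\|N\|_{\rm op}\le\|Nu\|/2$. Put $\epsilon_j=\epsilon r^{j-1}$, and let $(Y^0,\Lambda^0)$ be the result of Steps 3 and 4 applied to $X^0=X^*+\epsilon_0u$. This is an admissible input, and by \eqref{affine} it is within $O(\epsilon)$ of $(X^*,\Lambda^*)$.

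The condition on $k$ says that $\epsilon_0+\cdots+\epsilon_k\le c/r$. We show by induction on $j\le k+1$ that the first $j$ iterations skip, that $Z_j\in\V$, and that
\begin{equation}\label{track}
\|z_j-A^jz_0\|\le\tau\epsilon_j .
\end{equation}
This is clear for $j=0$. Suppose it holds up to some $j\le k$. Since $A^iz_0=\pm\epsilon_iu$, we have $\|z_i\|\le2\epsilon_i\le2c/r$ for $i\le j$, so Lemma \ref{lin} applies if $c$ is small. Also, for small $c$,
\[
\|Nz_j\|\ge\tfrac12\epsilon_j\|Nu\|>4C_2\epsilon_j^2\ge C_2\|z_j\|^2 .
\]
By part (b) of the lemma, iteration $j+1$ must skip. By part (a) and $\|A\|_{\rm op}=r$,
\[
\|z_{j+1}-A^{j+1}z_0\|\le\sum_{i=0}^j r^{j-i}\,4C_2\epsilon_i^2=4C_2\epsilon_j\sum_{i=0}^j\epsilon_i\le\frac{4C_2c}{r^2}\,\epsilon_{j+1}\le\tau\epsilon_{j+1}
\]
for small $c$. None of these requirements on $c$ depends on $j$, $k$ or $\epsilon$, so the induction is complete. Since $Y^k-X^*=z_{k+1}$ and $\epsilon_{k+1}=\epsilon r^k$, inequality \eqref{track} gives \eqref{local}.
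\end{proof}

\begin{proof}[Proof of Proposition \ref{pr}]
Put $V^k=Y^k+\mu\Lambda^k$ and $U^k=X^k-\mu\nabla f(X^k)$, and let $V^*=X^*+\mu\Lambda^*$ and $U^*=X^*-\mu\Lambda^*$. Step 1 gives $V^k=X^{k+1}+\mu\nabla f(X^{k+1})$. Let $H_k$ be the average of $\nabla^2f$ over the segment from $X^*$ to $X^{k+1}$. Then
\[
U^{k+1}-U^*=(I-\mu H_k)(I+\mu H_k)^{-1}(V^k-V^*).
\]
The operator on the right has norm less than $1$, because $H_k$ is positive definite. Both $Y^{k+1}$ and $V^{k+1}=2Y^{k+1}-U^{k+1}$ are obtained from $U^{k+1}$ by entrywise $1$-Lipschitz maps, which send $U^*$ to $X^*$ and $V^*$ respectively. So $V^k$ is bounded.

The matrix $X^{k+1}\in S^n_{++}$ depends continuously on $V^k$, and hence stays in a compact subset of $S^n_{++}$. The norms above are therefore bounded away from $1$. It follows that $V^k\to V^*$ and $X^k,Y^k\to X^*$. Then $H_k\to H$. For $\mu=\lambda_{\min}(X^*)\lambda_{\max}(X^*)$ the spectrum of $\mu H$ lies in $[1/\kappa,\kappa]$, so the limit of these norms is at most $(\kappa-1)/(\kappa+1)$.
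\end{proof}

\end{document}
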